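# A Short Proof of the Two-Seller Disclosure Classification in Sharing Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sellers in a sharing system decide how much to reveal about their commodities and then compete in prices. For two sellers with linear privacy costs and a buyer with a uniform estimation bias, Ding, Fang, and Huang showed that the sellers' qualities determine one of four structures of pure disclosure equilibria. Their proof decomposes piecewise, non-convex objectives into subproblems. This paper gives a self-contained proof without that decomposition. A seller's profit is linear in his disclosure level when his rival is silent, and it lies below an explicit line when he discloses no more than his rival. These two facts determine every equilibrium, and one quadratic identity then gives the quality regions. We use the standard Bertrand revenues at equal disclosure levels, together with an explicit tie-breaking rule that reproduces the stated boundaries. The rule can be dropped when costs are positive and the qualities lie off those boundaries. The proof also identifies the costs at which no pure equilibrium exists.

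*Index Terms:* Disclosure game, price competition, sharing system, equilibrium classification.

## I. Introduction

### A. Background and Motivations

A host who rents out a room, or a subscriber who resells spare bandwidth, chooses how detailed a listing to post. More detail lets buyers judge the commodity, but it costs the seller some privacy. It also changes price competition, since two equally informative listings leave buyers with nothing to disagree about.

Ding, Fang, and Huang [1] model this trade-off as a game. Their main theorem [1, Theorem 1] considers two sellers and lists, for given qualities, the sets of equilibria that can arise as the privacy costs vary. The answer divides the quality plane into four regions, with a circular arc along one boundary.

The analysis behind this answer is involved. Once the equilibrium prices are substituted, each profit is a piecewise function of both disclosure levels, and its shape depends on the parameters. The authors split these functions into convex or monotone pieces and solve the resulting subproblems [1, Section III-C]. We show that the equilibria can be found without determining these shapes.

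### B. Model and Problem Formulation

We work in the two-seller model of [1], with disclosure levels ranging over all of $[0,1]$. Two questions guide the paper:

- *Which comparisons of profits suffice to determine all pure equilibria?*
- *Where does the curved boundary between the equilibrium structures come from?*

### C. Contributions

The classification is due to [1]. This paper contributes the following.

- **A short proof.** One slope bound replaces the decomposition into subproblems. We never differentiate a profit with respect to a disclosure level, and we never examine a deviation above a rival's positive level. The pricing game is solved directly, and no result of [1] is assumed.
- **An explanation of the regions.** Three cost thresholds determine the equilibria. The circular arc is where two of them coincide.
- **A precise treatment of ties and existence.** We give a tie-breaking rule under which the theorem holds on every boundary, and we show that some rule is necessary. We also determine exactly when a pure equilibrium exists under this rule.

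The many-seller results of [1] concern a different game, with binary disclosure, and are not treated here.

### D. Related Work

Two lines of work bear on the proof.

*1) Disclosure under Competition:* The closest work is [1], which supplies the model, the price formula, and the theorem. Its appendices are absent from the version we consulted, so our comparison rests on the account of the proof in its main text. We know of no other proof. The idea that a firm may withhold information to soften price competition appears in Board [2] and in Hotz and Xiao [3]. In another model, Damiano and Li [4] find an equilibrium with one fully informative seller and one uninformative seller.

*2) Product Differentiation and Extreme Disclosure:* The pricing game is a version of the classical vertically differentiated duopoly [5], [6], and we solve it in the usual way. At equal disclosure levels we use Blume's mixed Bertrand equilibrium [7]. Lewis and Sappington [8] and Johnson and Myatt [9] show that a monopolist often prefers an extreme information policy. Our key inequality is in the same spirit. It is the chord bound that a convexity argument would give, obtained here from a bound on slopes alone.

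Section II sets out the model, Section III derives the classification, and Section IV gives an example. Section V concludes. Appendices I–IV contain the whole proof of the theorem, and Appendix V examines the conventions.

## II. System Model

### A. Sellers' Strategies

Two sellers have qualities $Q_1\ge Q_2\ge0$. Seller $i$ chooses a disclosure level $\alpha_i\in[0,1]$ and a price $p_i\ge0$. We call him *silent* if $\alpha_i=0$. Throughout, $j$ denotes the rival of seller $i$, and $x^+=\max\{x,0\}$.

### B. Buyer's Payoff

The buyer values undisclosed quality at $Q_0+\epsilon$. Her bias $\epsilon$ is uniform on $[-\epsilon_0,\epsilon_0]$, where $0<\epsilon_0\le Q_0/3$. Buying from seller $i$ gives her

$$U_i=\alpha_iQ_i+(1-\alpha_i)(Q_0+\epsilon)-p_i. \tag{1}$$

As in [1, Eq. (4)], she buys from the seller with the larger $U_i$ and splits ties equally. Section III-D checks that she would not use an option to leave the market at the equilibrium prices.

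### C. Sellers' Profits

Seller $i$ has a marginal privacy cost $c_i\ge0$. If he wins the buyer with probability $D_i$, his expected revenue is $p_iD_i$ and his expected profit is $p_iD_i-c_i\alpha_i$. The sellers know all parameters but do not observe $\epsilon$.

### D. The Two-Stage Game

The sellers simultaneously choose disclosure levels (Stage I-a). They observe these levels and simultaneously choose prices (Stage I-b). The buyer then chooses a seller (Stage II).

From now on we measure qualities, prices, and costs in units of $\epsilon_0$, so that $\epsilon_0=1$, and we put $q_i=Q_i-Q_0$. To return to the original units, read $q_i$ as $(Q_i-Q_0)/\epsilon_0$ and $c_i$ as $c_i/\epsilon_0$.

## III. Equilibrium Analysis: Two Sellers and One Buyer

We solve the stages in reverse order.

### A. Buyer's Choice in Stage II

Define the displayed quality advantage and the disclosure gap by

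$$\psi_i=\alpha_iq_i-\alpha_jq_j=-\psi_j,\qquad \xi=|\alpha_1-\alpha_2|. \tag{2}$$

By (1), $U_i-U_j=\psi_i-p_i+p_j-(\alpha_i-\alpha_j)\epsilon$. For $\xi>0$ the random term is uniform on $[-\xi,\xi]$, so

$$D_i=\min\left\{1,\ \frac{(\xi+\psi_i-p_i+p_j)^+}{2\xi}\right\},\qquad D_1+D_2=1. \tag{3}$$

### B. Sellers' Prices in Stage I-b

The equilibrium revenues are described by one function:

$$f(x)=\begin{cases}0,& x\le-3,\\ (x+3)^2/18,& -3\le x\le3,\\ x-1,& x\ge3.\end{cases} \tag{4}$$

**Lemma 1.**

*i) If $\xi>0$, the pricing game has a unique pure equilibrium,*

$$p_i^*=\begin{cases}0,&\psi_i\le-3\xi,\\ \xi+\psi_i/3,&|\psi_i|<3\xi,\\ \psi_i-\xi,&\psi_i\ge3\xi,\end{cases}$$

*and seller $i$'s revenue is $\xi f(\psi_i/\xi)$.*

*ii) If $\xi=0$, the pricing game has an equilibrium, possibly mixed, in which each seller $i$ has the Bertrand revenue $\psi_i^+$.*

Appendix I proves Lemma 1. The function $f$ is continuous and nonnegative. Its slopes on the three pieces are $0$, $(x+3)/9$, and $1$, all of which lie in $[0,1]$. Hence

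$$f(x+y)\le f(x)+y^+\qquad\text{for all real }x,y. \tag{5}$$

In words, an extra unit of quality advantage earns at most one extra unit of revenue.

### C. Sellers' Disclosure in Stage I-a

With the prices of Lemma 1, seller $i$'s profit is

$$\Pi_i(\alpha_i,\alpha_j)=-c_i\alpha_i+\begin{cases}\xi f(\psi_i/\xi),&\xi>0,\\ \psi_i^+,&\xi=0.\end{cases} \tag{6}$$

A seller can be indifferent between disclosure levels, and the main text of [1] gives no general rule for this case. We make one explicit.

**Definition 1 (Disclosure Equilibrium).** An *equilibrium* is a pure Nash equilibrium $(\alpha_1,\alpha_2)\in[0,1]^2$ for the profits (6) in which both sellers obey the following tie rule.

- **(T1)** Against a rival who discloses, a seller is silent whenever silence is a best response.
- **(T2)** Against a silent rival, a seller $i$ who is indifferent among all levels chooses $1$ if $q_i\ge-3$, and chooses $0$ otherwise.

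Rule (T2) agrees with [1, Observation 1], under which a seller with $q_i<-3$ is silent even at zero cost.

#### 1) Cost Thresholds

Define

$$t_i=f(q_i),\qquad s_i=(q_i-q_j)^+-f(-q_j). \tag{7}$$

These are the revenue gains from switching from silence to full disclosure. The gain is $t_i$ against a silent rival and $s_i$ against a fully disclosing one. Since $q_2\le q_1$, we have $s_2\le0\le c_2$.

**Lemma 2.** *For every $\alpha\in[0,1]$,*

$$\Pi_i(\alpha,0)=\alpha(t_i-c_i). \tag{8}$$

*For $0\le\alpha\le a\le1$,*

$$\Pi_i(\alpha,a)-\Pi_i(0,a)\le\alpha(s_i-c_i), \tag{9}$$

*with equality at $\alpha=a$.*

Appendix II proves Lemma 2. By (9), a level between zero and the rival's level never beats both of those endpoints. We need nothing further about the profits.

#### 2) Behavior Patterns

Call seller $i$ *willing* if $q_i\ge-3$ and $c_i\le t_i$.

**Lemma 3.** *Every equilibrium is $(0,0)$, $(1,0)$, or $(0,1)$. Moreover:*

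- *$(0,0)$ is an equilibrium if and only if neither seller is willing.*
- *$(1,0)$ is an equilibrium if and only if seller 1 is willing.*
- *$(0,1)$ is an equilibrium if and only if seller 2 is willing and $c_1\ge s_1$.*

*If $c_i\notin\{s_i,t_i\}$ for both sellers, the same description holds for all pure Nash equilibria, without the tie rule.*

Appendix III proves Lemma 3. Table I restates it in terms of the four behavior patterns of [1, Lemma 3].

**Table I. Equilibrium sets**

| Pattern | Equilibria | Condition |
|---|---|---|
| I | $(1,0)$ | seller 1 is willing, and either seller 2 is unwilling or $c_1<s_1$ |
| II | $(1,0)$ and $(0,1)$ | both sellers are willing, and $c_1\ge s_1$ |
| III | $(0,1)$ | only seller 2 is willing, and $c_1\ge s_1$ |
| IV | $(0,0)$ | neither seller is willing |
| (no pattern) | none | only seller 2 is willing, and $c_1<s_1$ |

#### 3) Equilibrium Structures

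For given qualities, a pattern is *achievable* if it occurs for some costs $c_1,c_2\ge0$.

**Theorem 1 (Ding, Fang, and Huang [1]).** *In the model of Section II, with equilibria as in Definition 1, the qualities $q_1\ge q_2$ determine one of four structures.*

- ***All-Achievable.*** *Patterns I, II, III, and IV are achievable. This holds in each of the following cases:*
  1. $-3\le q_1<6-3\sqrt5$ *and* $-3\le q_2\le q_1$;
  2. $6-3\sqrt5\le q_1<3$ *and* $-6+\sqrt{54-(q_1-6)^2}\le q_2\le q_1$;
  3. $q_1\ge3$ *and* $3\sqrt5-6\le q_2\le q_1$.
- ***No-Mixed-Pattern.*** *Exactly Patterns I, III, and IV are achievable. This holds in each of the following cases:*
  1. $6-3\sqrt5\le q_1<3$ *and* $-3\le q_2<-6+\sqrt{54-(q_1-6)^2}$;
  2. $q_1\ge3$ *and* $-3\le q_2<3\sqrt5-6$.
- ***L-NeverDisclosure.*** *Exactly Patterns I and IV are achievable. This holds if $q_2<-3\le q_1$.*
- ***None-Disclosure.*** *Only Pattern IV is achievable. This holds if $q_1<-3$.*

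Appendix IV proves Theorem 1. Substituting $q_i=(Q_i-Q_0)/\epsilon_0$ gives the regions of [1]. The last two items also cover the cases $q_2<q_1=-3$ and $q_1=q_2<-3$, which the original statement leaves out.

The curved boundary has a direct meaning. For both equilibria of Pattern II to exist, seller 1 must want to disclose against a silent rival and to stay silent against a fully disclosing one. This requires $s_1\le c_1\le t_1$. Along the arc, that interval shrinks to a point.

When the two thresholds are in the opposite order, the last row of Table I applies.

**Corollary 1.** *Under Definition 1, no equilibrium exists if and only if seller 2 is willing and $t_1<c_1<s_1$. Such costs exist exactly in the No-Mixed-Pattern structure.*

### D. What Do the Conventions Affect?

The next two propositions are not used in proving Theorem 1. Appendix V proves both.

#### 1) Ties in Disclosure

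**Proposition 1.** *Drop the tie rule, and define the patterns using all pure Nash equilibria.*

*i) If $q_1\ne-3$, $q_2\ne-3$, and either $q_2<-3$ or $s_1\ne t_1$, then Theorem 1 remains true with costs ranging over $c_1,c_2>0$.*

*ii) If $q_2=-3$, then Pattern III occurs for no costs $c_1,c_2\ge0$.*

The theorem in [1] lists Pattern III as achievable at $q_2=-3$. Part ii) therefore shows that its boundary cases require some tie rule.

#### 2) Equal Disclosure and Market Exit

In [1], profiles with $\alpha_1=\alpha_2>0$ are excluded as equilibria, and the buyer has a reservation payoff of zero. Our treatment is consistent with both features.

**Proposition 2.**

*i) The profits (6) are continuous. Forbidding the profiles $\alpha_1=\alpha_2>0$, both as outcomes and as deviations, leaves the equilibria of Definition 1 unchanged.*

*ii) In the price equilibria constructed for Lemma 1, $\max\{U_1,U_2\}\ge0$ for every $\epsilon$. They remain price equilibria, with the same revenues, if the buyer leaves whenever both payoffs are negative.*

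## IV. Numerical Example

Take $\epsilon_0=1$, $Q_0=10$, $Q_1=14$, and $Q_2=10$. Then $t_1=3$, $t_2=1/2$, $s_1=7/2$, and $s_2=0$, so the structure is No-Mixed-Pattern. Table II gives the profits at the four corners for $c_1=13/4$ and $c_2=1/4$.

**Table II. Profits of sellers 1 and 2**

| | $\alpha_2=0$ | $\alpha_2=1$ |
|---|---|---|
| $\alpha_1=0$ | $(0,\ 0)$ | $(1/2,\ 1/4)$ |
| $\alpha_1=1$ | $(-1/4,\ 0)$ | $(3/4,\ -1/4)$ |

Each step of the cycle $(0,0)\to(0,1)\to(1,1)\to(1,0)\to(0,0)$ strictly benefits the seller who moves. The costs avoid all thresholds, so Lemma 3 shows that the continuous game has no pure Nash equilibrium either, however ties are broken.

## V. Conclusion

The two-seller classification of Ding, Fang, and Huang follows from two properties of the equilibrium revenue. Revenue scales linearly against a silent rival, and its slope in the quality advantage lies between zero and one. Under the stated tie rule, these properties reduce the continuous game to the thresholds $t_1$, $t_2$, and $s_1$. Mixed disclosure equilibria and continuous disclosure by more than two sellers are not addressed here.

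## Appendix I: Proof of Lemma 1

**i)** Put $z_i=\psi_i+p_j$. If $z_i\le-\xi$, then by (3) seller $i$ earns nothing at any price. If $z_i>-\xi$, his revenue at price $p$ is

$$\min\{p,\ p(\xi+z_i-p)/(2\xi)\}$$

on $[0,z_i+\xi]$ and zero beyond. Its maximum is then positive and is attained only at

$$p_i=\max\{(z_i+\xi)/2,\ z_i-\xi\}. \tag{10}$$

Consider a pure equilibrium.

- Suppose $D_i=1$ for some $i$. Then $0\le p_i\le z_i-\xi$, so (10) gives $p_i=z_i-\xi$ and $z_i\ge3\xi$. It follows that $z_j=p_i-\psi_i=p_j-\xi$. Seller $j$ earns nothing at his best response, so $z_j\le-\xi$. Therefore $p_j=0$, $p_i=\psi_i-\xi$, and $\psi_i\ge3\xi$.
- Otherwise $0<D_i<1$ for both sellers, that is, $z_i-\xi<p_i<z_i+\xi$. Then (10) gives $2p_i=\xi+\psi_i+p_j>0$ for both. Solving yields $p_i=\xi+\psi_i/3$, and positivity of both prices gives $|\psi_i|<3\xi$.

This proves uniqueness. We now check that the listed prices are an equilibrium.

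If $|\psi_i|<3\xi$, they give $z_i=\xi+2\psi_i/3\in(-\xi,3\xi)$ and satisfy (10). Here $D_i=p_i/(2\xi)$, so the revenue is $p_i^2/(2\xi)=\xi f(\psi_i/\xi)$.

If $\psi_i\ge3\xi$, they give $z_i=\psi_i$ and $z_j=-\xi$, so both are best responses. The revenues are $\psi_i-\xi$ and $0$, in agreement with (4).

**ii)** Put $\delta=\psi_1=\alpha_1(q_1-q_2)\ge0$. If $\delta=0$, zero prices form an equilibrium. If $\delta>0$, follow [7] and let $p_1=\delta$, with $p_2$ uniform on $[0,\delta]$. Seller 2 earns zero at every price, and seller 1 earns $\delta$. A price $\delta+x$ with $0\le x\le\delta$ would earn seller 1 only $(\delta+x)(1-x/\delta)\le\delta$. A price below $\delta$ earns less than $\delta$, and a price above $2\delta$ earns zero. ∎

## Appendix II: Proof of Lemma 2

Against a silent rival, $\xi=\alpha$ and $\psi_i=\alpha q_i$. Substituting in (6) gives (8).

For $\alpha<a$, we have $\xi=a-\alpha$ and $\psi_i=-\xi q_j+\alpha(q_i-q_j)$. By (5),

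$$\xi f(\psi_i/\xi)\le(a-\alpha)f(-q_j)+\alpha(q_i-q_j)^+.$$

For $\alpha=a$, the right side equals the revenue $\psi_i^+$. Subtracting $c_i\alpha$ and $\Pi_i(0,a)=af(-q_j)$ gives (9), with equality at $\alpha=a$. ∎

## Appendix III: Proof of Lemma 3

By (8) and (T2), a seller answers silence with level $1$ if he is willing, and with level $0$ otherwise. Here we use that $t_i=0$ when $q_i<-3$.

Against a level $a>0$, inequality (9) leaves two possibilities.

- **(a)** If $c_i\ge s_i$, no level in $(0,a]$ is better than $0$. By (T1), seller $i$ chooses none of them.
- **(b)** If $c_i<s_i$, level $a$ is strictly better than every level in $[0,a)$.

Seller 2 is always in case (a). If both sellers disclosed in an equilibrium, we would therefore have $0<\alpha_1<\alpha_2$. Both (a) and (b) forbid this choice by seller 1. Hence one seller is silent, and the other chooses $1$ or $0$ according to whether he is willing.

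It remains to decide when silence is the answer to level $1$. Taking $a=1$ in (a) and (b) covers every possible deviation, and shows that this happens exactly when $c_i\ge s_i$. The condition is automatic for seller 2. The three equivalences follow.

If $c_i\notin\{s_i,t_i\}$ for both sellers, every comparison above is strict, so the tie rule is never used. ∎

## Appendix IV: Proof of Theorem 1

Seller $i$ can be willing only if $q_i\ge-3$. Table I therefore gives the following.

- Pattern IV is always achievable: take both costs large.
- Pattern I is achievable exactly when $q_1\ge-3$: take $c_1=0$ and $c_2$ large.
- Pattern III is achievable exactly when $q_2\ge-3$: take $c_2=0$ and $c_1$ large.
- Pattern II is achievable exactly when $q_2\ge-3$ and $s_1\le t_1$: take $c_2=0$ and $c_1=t_1$.

It remains to solve $s_1\le t_1$ for $q_1\ge q_2\ge-3$. By (7),

$$t_1-s_1=\big(f(q_1)-q_1\big)+\big(f(-q_2)+q_2\big).$$

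If $q_2>3$, this equals $q_2-1>0$, in agreement with case 3 of All-Achievable. Now let $|q_2|\le3$. By (4),

$$18\big(f(x)-x\big)=(\min\{x,3\}-6)^2-27\qquad\text{for all }x\ge-3.$$

Applying this at $x=q_1$ and at $x=-q_2$ gives

$$18(t_1-s_1)=(\min\{q_1,3\}-6)^2+(q_2+6)^2-54. \tag{11}$$

If $q_1<6-3\sqrt5$, the first square exceeds $45$ and the second is at least $9$, so (11) is positive. Otherwise the first square is at most $45$, and (11) is nonnegative exactly when

$$q_2\ge-6+\sqrt{54-(\min\{q_1,3\}-6)^2}.$$

For $q_1\ge3$ this bound is $3\sqrt5-6$. These are the three All-Achievable cases. Their complement within $q_1\ge q_2\ge-3$ consists of the two No-Mixed-Pattern cases. ∎

## Appendix V: Proofs of Propositions 1 and 2

**Proposition 1, part i).** Under the hypotheses, the costs in Appendix IV can be chosen positive and off the thresholds. Replace each zero cost by a point of $(0,t_i)\setminus\{s_i\}$, and for Pattern II take $c_1\in(s_1^+,t_1)$. The last sentence of Lemma 3 then gives every listed pattern.

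Conversely, let the costs be positive. By Lemma 2, a Nash equilibrium $(1,0)$ requires $0<c_1\le t_1$, and hence $q_1>-3$. A Nash equilibrium $(0,1)$ requires $0<c_2\le t_2$, hence $q_2>-3$, and also $c_1\ge s_1$. The two together require $s_1\le t_1$. So no unlisted pattern occurs.

**Part ii).** Here $t_2=0$ and $s_2\le0$. By Lemma 2, silence is a best response of seller 2 to both $\alpha_1=0$ and $\alpha_1=1$. By (8), one of these two levels is a best response of seller 1 to silence. Thus $(0,0)$ or $(1,0)$ is a Nash equilibrium, which excludes Pattern III. ∎

**Proposition 2, part i).** By (4), $|f(x)-x^+|\le1$ for all $x$. Hence $|\xi f(\psi_i/\xi)-\psi_i^+|\le\xi$, and (6) is continuous. Any profitable deviation to an equal positive level can therefore be replaced by a profitable deviation to a nearby unequal level. By Lemma 3, no forbidden profile was itself an equilibrium.

**Part ii).** Suppose $\alpha_i<\alpha_j$. Since $Q_0+\epsilon\ge2$ and the qualities are nonnegative, (1) gives

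$$U_i\ge2(1-\alpha_i)-p_i^*\ge2\xi-p_i^*,\qquad U_j\ge-p_j^*.$$

By Lemma 1, either $p_i^*\le2\xi$ or $p_j^*=0$, so one of the payoffs is nonnegative.

If $\alpha_1=\alpha_2$, the price $p_1=\psi_1$ gives $U_1=\alpha_2Q_2+(1-\alpha_2)(Q_0+\epsilon)\ge0$.

The option to leave therefore preserves the equilibrium revenues, and it cannot raise the revenue from any price deviation. ∎

## References

[1] N. Ding, Z. Fang, and J. Huang, "Information disclosure under competition in sharing systems," arXiv:2308.16320, 2023.

[2] O. Board, "Competition and disclosure," *Journal of Industrial Economics*, vol. 57, no. 1, pp. 197–213, 2009.

[3] V. J. Hotz and M. Xiao, "Strategic information disclosure: The case of multi-attribute products with heterogeneous consumers," NBER Working Paper 11937, 2006.

[4] E. Damiano and H. Li, "Information provision and price competition," working paper, University of Toronto, 2007.

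[5] A. Shaked and J. Sutton, "Relaxing price competition through product differentiation," *Review of Economic Studies*, vol. 49, no. 1, pp. 3–13, 1982.

[6] X. Wauthy, "Quality choice in models of vertical differentiation," *Journal of Industrial Economics*, vol. 44, no. 3, pp. 345–353, 1996.

[7] A. Blume, "Bertrand without fudge," *Economics Letters*, vol. 78, pp. 167–168, 2003.

[8] T. R. Lewis and D. E. M. Sappington, "Supplying information to facilitate price discrimination," *International Economic Review*, vol. 35, no. 2, pp. 309–327, 1994.

[9] J. P. Johnson and D. P. Myatt, "On the simple economics of advertising, marketing, and product design," *American Economic Review*, vol. 96, no. 3, pp. 756–784, 2006.
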